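\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cost}{cost}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Approximate Core of Indivisible Public Goods:\\ A Characterization for Closed Classes of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fain, Munagala and Shah showed that approximate core outcomes exist when agents with additive utilities choose indivisible public goods under a matroid or matching constraint. Their proofs imitate local search for a single agent, and they suggested that the existence of fair outcomes may be tied to efficient single-agent optimization. We determine when an approximate core exists, for every class of downward-closed constraints that is closed under minors, direct sums and parallel copies of elements.

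Such a class admits the core up to a constant factor and a constant additive error if and only if it is $k$-extendible for some $k$, that is, if and only if greedy is a constant-factor approximation for one agent. A suitable outcome can then be found in polynomial time. Our main theorem concerns factors arbitrarily close to one, with an additive error depending only on the factor and the class. These are attainable if and only if feasible outcomes can be randomly mixed so that each single utility function obeys a weak law of large numbers. For classes generated by conflict graphs of bounded degree, this is equivalent to an embedding condition in Hilbert space. In this regime the link with efficiency fails. We construct a closed class that admits every factor above one, although beating greedy's factor takes $2^{\Omega(m^{1/6})}$ feasibility queries on $m$ elements, even for one agent.
\end{abstract}

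\section{Introduction}

A community choosing public projects is usually bound by rules about which projects can go together. Whether it can treat every group fairly depends on those rules.

Suppose first that the projects are sites along a road, and that adjacent sites cannot both be developed. Half of the residents want the even sites and half want the odd ones. There is a good compromise: develop even sites for a long stretch, then odd sites, and so on. Little is wasted, since only one site is lost at each switch. Now suppose that each district has a plot that holds either one regional facility or many small local ones. Half of the residents want as many regional facilities as possible, and the others want local facilities in their own district. Any plan that gives the first half a reasonable share leaves a large group with nothing.

Both problems are easy for a single decision maker, yet only the first has a fair solution. In this paper we identify the properties of the constraints that account for the difference.

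\subsection{Public Goods Model}

There is a set $N$ of $n$ agents and a set $W$ of $m$ elements. A \emph{system} is a nonempty family $\F\subseteq 2^W$ that is closed under taking subsets. Its members are the feasible sets, or \emph{outcomes}. A \emph{utility function} is a vector $u\in[0,1]^W$. We identify sets with their indicator vectors and write $u(x)=\sum_j u_jx_j$. An \emph{instance} consists of a system and a utility function $u_i$ for each agent. Since utilities are nonnegative, closing an arbitrary family under subsets does not change which utility guarantees can be met.

Algorithms access $\F$ by asking whether a given set is feasible. We write $\avg_i$ for $\frac1n\sum_{i\in N}$, $z_+$ for $\max(z,0)$, and $C+j$ for $C\cup\{j\}$.

\subsection{Prior Work: The Approximate Core}

Our fairness notion is due to Fain, Munagala and Shah~\cite{FMS}.\footnote{They scale each agent's largest value to exactly $1$. For $\alpha>0$, scaling an agent up or removing an agent who values nothing only makes the condition harder to meet. The two conventions therefore give the same existence results.}

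\begin{definition}
Let $\delta,\alpha\ge0$. A coalition $S\subseteq N$ blocks an outcome $c$ if some outcome $c'$ satisfies
\[
\frac{|S|}{n}\,u_i(c')\ \ge\ (1+\delta)\,u_i(c)+\alpha\qquad\text{for all } i\in S,
\]
with at least one inequality strict. An outcome that no coalition blocks is a \textbf{$(\delta,\alpha)$-core outcome}.
\end{definition}

They proved that $(0,2)$-core outcomes exist for matroids and that $(\delta,8+6/\delta)$-core outcomes exist for matchings. For packing constraints with large capacities they obtained a logarithmic additive error. For independent sets in complete bipartite graphs they showed that no constants $\delta,\alpha$ suffice. Their two constant bounds come from exchange arguments for a single agent, and their paper ends by suggesting a deeper connection between efficient optimization and the existence of fair outcomes. To our knowledge, no general criterion for existence has been published.

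\subsection{Closed Classes and Mixing}

We consider three operations on systems.
\begin{itemize}
\item \emph{Minors} commit to some projects and withdraw others. For $C\in\F$ and $W'\subseteq\{j\notin C: C+j\in\F\}$, the minor is $\{S\subseteq W': S\cup C\in\F\}$.
\item \emph{Direct sums} put unrelated decisions on one ballot. For systems on disjoint ground sets, the sum is $\{c\cup c': c\in\F,\ c'\in\F'\}$.
\item \emph{Parallel extensions} offer a project in several versions, like the alternatives of an issue in public decision making~\cite{CFS}. Each element is replaced by one or more copies. A set of copies is feasible if its underlying elements are distinct and form a feasible set.
\end{itemize}
A class of systems is \emph{closed} if it is closed under these operations and renaming of elements. Examples are matroids, matchings in multigraphs, intersections of $k$ matroids, and packings of (possibly repeated) sets of size at most $k$. The closed class \emph{generated} by a family consists of the parallel extensions of direct sums of minors of its members.

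\begin{definition}
A class has a \textbf{constant-factor core} if there are $\delta,\alpha$ such that every instance on a system of the class has a $(\delta,\alpha)$-core outcome. It has a \textbf{near-exact core} if for every $\delta>0$ there is such an $\alpha$.
\end{definition}

The first property turns out to be governed by a notion of Mestre~\cite{Mestre}.

\begin{definition}
For an integer $k\ge1$, a system is \textbf{$k$-extendible} if, whenever $C\subseteq D\in\F$, $j\notin D$ and $C+j\in\F$, there is $Y\subseteq D\setminus C$ with $|Y|\le k$ and $(D\setminus Y)+j\in\F$.
\end{definition}

The second is governed by the kind of compromise we saw along the road. A \emph{split} of outcomes $c_1,\dots,c_p$ is a tuple of pairwise disjoint sets $X_t\subseteq c_t$ whose union is feasible.

\begin{definition}\label{def:mix}
A system is \textbf{$(\eps,\tau)$-mixable} if for all outcomes $c_1,\dots,c_p$ and positive rational weights $\lambda_1,\dots,\lambda_p$ with sum $1$, there is a random split such that
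\[
\Pr\big[\,u(X_t)<(1-\eps)\lambda_t\,u(c_t)-\tau\,\big]\le\eps
\qquad\text{for every $t$ and every utility function $u$.}
\]
A class is \textbf{mixing} if for every $\eps>0$ there is $\tau>0$ such that all its systems are $(\eps,\tau)$-mixable.
\end{definition}

This is a weak law of large numbers: when $\lambda_tu(c_t)$ is large, about a $\lambda_t$ share of the value of $c_t$ is likely to survive. It involves one utility function at a time, and it allows that function to lose everything with probability $\eps$.

\subsection{Our Results}

At the level of constant factors, existence and efficiency coincide (Section~\ref{sec:const}).

\begin{theorem}\label{thm:const}
For a closed class $\C$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\C$ has a constant-factor core.
\item For some $k$, every system in $\C$ is $k$-extendible.
\item On $\C$, the greedy algorithm maximizes a single utility function to within a constant factor.
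\item For some constants $\delta,\alpha$, a $(\delta,\alpha)$-core outcome can be computed on $\C$ in polynomial time.
\end{enumerate}
For any $k$-extendible system, one can take $\delta=k^2$ and $\alpha=(k^2+1)(k+2)$ in (d).
\end{theorem}

The guarantees sought in~\cite{FMS} have $\delta$ close to zero. Our main result characterizes when they are available with bounded additive error (Section~\ref{sec:main}).

\begin{theorem}\label{thm:main}
A closed class has a near-exact core if and only if it is mixing.
\end{theorem}

We give two applications. The first is to \emph{conflict graphs}, whose outcomes are the independent sets. For bounded degrees the answer is geometric (Section~\ref{sec:graphs}).

\begin{theorem}\label{thm:graphs}
Let $\G$ be a family of graphs of bounded maximum degree. The closed class generated by their independent sets has a near-exact core if and only if the following holds. For every $\eps>0$ there is $b$ such that every bipartite induced subgraph of a graph in $\G$ has an assignment of unit vectors $f_v$ in Hilbert space to its vertices for which
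\begin{enumerate}[(i)]
\item $\langle f_v,f_w\rangle\ge1-\eps$ for every edge $vw$, and
\item for each $v$, at most $b$ vertices $w$ have $\langle f_v,f_w\rangle>\eps$.
\end{enumerate}
\end{theorem}

Bipartite expanders fail this condition. Certain $4$-regular graphs of large girth satisfy it, although local search on them can stall at a third of the optimum (Example~\ref{eg:girth}).

The second application shows that a near-exact core need not come with any efficient algorithm (Section~\ref{sec:hard}).

\begin{theorem}\label{thm:hard}
For every $k\ge2$ there is a closed class of $k$-extendible systems that has a near-exact core and the following property. For all constants $\delta<k-1$ and $\alpha$, any algorithm that finds a $(\delta,\alpha)$-core outcome with probability at least $1/2$ on its one-agent instances needs $2^{\Omega(m^{1/6})}$ feasibility queries in the worst case, for infinitely many $m$.
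\end{theorem}

The threshold $k-1$ is tight, because greedy finds a $(k-1,0)$-core outcome for one agent~\cite{Mestre}.

\subsection{Related Work}

\paragraph{Other notions of core.} Most later work gives a deviating coalition a share of a budget and leaves its utility unscaled. Constant approximations for that notion appear in~\cite{JMW,MSWW}. Becker, Greger and Peters~\cite{BGP} recently proved exact existence for approval committees, and Skowron~\cite{Skowron} extended their method to participatory budgeting, up to one project. For arbitrary constraints, Mavrov, Munagala and Shen~\cite{MMS} obtain a constant approximation to a \emph{restrained} core, in which a coalition must retain part of the current outcome. Masa\v{r}\'{\i}k, Pierczy\'nski and Skowron~\cite{MPS} show that matroids are exactly the constraints under which certain voting rules are proportional. We keep the definition of~\cite{FMS} and ask when any outcome at all satisfies it.

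\paragraph{Techniques we build on.} Local search on smoothed Nash welfare comes from~\cite{FMS}, as does the idea of cushioning agents before rounding. Serving most agents first and the rest afterwards is the strategy of Jiang, Munagala and Wang~\cite{JMW}. They can take unions of solutions, which our constraints forbid. Our proof that the core implies mixing borrows from Debreu and Scarf~\cite{DS} the device of replicating agents and letting the worst-off replicas deviate. Rounding by repeated merging follows Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}. The condition in Theorem~\ref{thm:graphs} is a relative of coarse embeddability and of the regular maps of~\cite{BST}. Theorem~\ref{thm:hard} adapts the hidden-set lower bound of Feldman, Harshaw and Karbasi~\cite{FHK} for $k$-extendible systems. What is new there is that the hard systems generate a mixing class.

\section{Prelude: Local Search on Extendible Systems}

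A \emph{star} with $h$ leaves has a center and $h$ other elements. Its outcomes are the center alone and all sets of leaves. This is the plot of land from the introduction.

\begin{lemma}\label{lem:star}
A system that is not $k$-extendible has a star with more than $k$ leaves as a minor.
\end{lemma}
\begin{proof}
Let $C,D,j$ violate the definition. Choose $D'$ maximal subject to $C\subseteq D'\subseteq D$ and $D'+j\in\F$. Then $Y=D\setminus D'$ has more than $k$ elements. Committing to $D'$ and keeping only $Y+j$ gives a star with center $j$.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $\F$ be $k$-extendible, let $c\in\F$, and let $\ell_e\ge0$ for $e\in c$. In polynomial time one can find, for each $j$ with $\{j\}\in\F$, a set $Y_j\subseteq c$ with $|Y_j|\le k$ and $(c\setminus Y_j)+j\in\F$, such that
\[
\sum_{j\in c'}\ell(Y_j)\le k^2\,\ell(c)\qquad\text{for all }c'\in\F.
\]
\end{lemma}
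\begin{proof}
For $j\in c$ put $Y_j=\{j\}$. For $j\notin c$, start from $\{j\}$, scan $c$ in decreasing order of $\ell$, and keep each element that preserves feasibility. Let $Y_j$ be the set of rejected elements. None of them can be added back, so extendibility with $C=c\setminus Y_j$ and $D=c$ gives $|Y_j|\le k$.

For $\theta\ge0$ let $c_\theta=\{e\in c:\ell_e>\theta\}$. Insert the elements of $c_\theta\setminus c'$ into $c'$ one at a time. By extendibility, each insertion requires removing at most $k$ elements, none of them in $c_\theta$. Hence all but at most $k|c_\theta\setminus c'|+|c_\theta\cap c'|\le k|c_\theta|$ elements $j\in c'$ satisfy $j\notin c_\theta$ and $c_\theta+j\in\F$. For such $j$ the set $Y_j$ avoids $c_\theta$, so $\ell(Y_j)\le k\theta$. Thus
\[
\big|\{j\in c':\ell(Y_j)/k>\theta\}\big|\le k|c_\theta|.
\]
Integrating over $\theta\ge0$ proves the lemma.
\end{proof}

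Let $\phi_i$ be concave, nondecreasing and differentiable on $[-k,\infty)$, and put $\Phi(c)=\avg_i\phi_i(u_i(c))$. \emph{Local search with tolerance $\theta$} repeats the following step. Apply Lemma~\ref{lem:exchange} with $\ell_e=\avg_i\phi_i'(u_i(c)-k)\,u_{ie}$. If some swap $c\to(c\setminus Y_j)+j$ raises $\Phi$ by more than $\theta/m$, perform it. Otherwise stop.\footnote{It suffices to evaluate gains to within $\theta/(4m)$ and accept those estimated above $3\theta/(4m)$. This at most doubles our bounds on the number of swaps.}

\begin{lemma}\label{lem:local}
If this search stops at $c$, then for all $y\in\conv\F$,
\[
\avg_i\phi_i'(u_i(c)+1)\,u_i(y)\ \le\ k^2\avg_i\phi_i'(u_i(c)-k)\,u_i(c)+\theta .
\]
\end{lemma}
\begin{proof}
The swap for $j$ changes $u_i$ by $u_{ij}-u_i(Y_j)\in[-k,1]$. By the mean value theorem and concavity, it changes $\Phi$ by at least $\avg_i\phi_i'(u_i(c)+1)u_{ij}-\ell(Y_j)$. This quantity is therefore at most $\theta/m$. Summing over $j\in c'$ and using Lemma~\ref{lem:exchange} proves the claim for $y=c'\in\F$. The general case follows by linearity.
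\end{proof}

\section{Constant-Factor Core}\label{sec:const}

We now prove Theorem~\ref{thm:const}. Clearly (d) implies (a).

\paragraph{Algorithm.} Assume (b). Run local search from $\emptyset$ with $\phi_i(u)=\ln(u+k+1)$ and tolerance $1$.

\paragraph{Analysis.} There are at most $m\ln(m+1)$ swaps. By Lemma~\ref{lem:local}, the output $c$ satisfies
\[
\avg_i\frac{u_i(c')}{u_i(c)+k+2}\le k^2+1\qquad\text{for all }c'\in\F.
\]
Suppose $S$ blocks $c$ through $c'$ for $\delta=k^2$ and $\alpha=(k^2+1)(k+2)$. Then each member of $S$ has ratio at least $(k^2+1)n/|S|$, and one has more. This contradicts the bound, so (d) holds.

\paragraph{Lower Bound.} Assume (a) with constants $\delta,\alpha$, and suppose $\C$ contains a star with $h$ leaves. Take the direct sum of $K>4\alpha$ such stars. Let $K$ agents value every center at $1$. For each star, add one agent who values its leaves at $1$. All other values are zero.

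Suppose a $(\delta,\alpha)$-core outcome contains $q$ centers. The first $K$ agents do not block, so $K/2\le(1+\delta)q+\alpha$, and hence $q>K/(4(1+\delta))$. The $q$ agents whose stars are occupied by centers get nothing. They do not block either, so $qh/(2K)\le\alpha$. Thus $h\le8(1+\delta)\alpha$, and Lemma~\ref{lem:star} gives (b).

Finally, greedy obtains at least $1/k$ of the optimum on a $k$-extendible system~\cite{Mestre}, so (b) implies (c). On a star with value $1$ for the center and $1/2$ for each of $h$ leaves, greedy obtains $1$ while $h/2$ is feasible. So (c) implies (b), again by Lemma~\ref{lem:star}. \qed

\section{Near-Exact Core}\label{sec:main}

\subsection{Proof Idea}

Mixing serves all but a small fraction of the agents, whereas the core protects coalitions of every size. The agents left behind could be served by Theorem~\ref{thm:const}, but only inefficiently, and the swaps that serve them create new victims. Section~\ref{sec:repair} controls this process. We give every agent a fictitious subsidy, run local search only on behalf of agents who are below their targets, and withdraw the subsidy gradually. The inefficiency of local search is then multiplied by the average shortfall, which stays small.

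In the other direction, the core does not directly force concentration, since an agent may receive far less than her usual share without being able to block. We first use parallel copies to make the core control a harmonic mean. We then repeatedly merge independent samples of the resulting random split. Strict convexity of $1/r$ shows that in most rounds the distribution is already concentrated.

\subsection{Repairing an Outcome}\label{sec:repair}

Fix $k$, and write $\xi(\eps)=12k^3\sqrt{\eps\ln(1/\eps)}$.

\begin{lemma}\label{lem:repair}
Let $\F$ be $k$-extendible, $0<\eps\le1/4$ and $a\ge k/\sqrt\eps$. Suppose the targets $T_i$ satisfy $a\le T_i\le a+2u_i(z)$ for all $i$, for some $z\in\conv\F$. Suppose $c_0\in\F$ satisfies $u_i(c_0)+2a\ge T_i$ for all but at most $\eps n$ agents. Then there is $c\in\F$ such that, with $v_i=u_i(c)+3a$,
\begin{align}
\avg_i\big(\ln(T_i/v_i)\big)_+&\le\xi(\eps),\label{eq:R1}\\
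\avg_i u_i(c')\Big(\frac1{v_i}-\frac1{T_i}\Big)_+&\le\xi(\eps)\qquad\text{for all }c'\in\F.\label{eq:R2}
\end{align}
\end{lemma}

\paragraph{Algorithm.} Let $d(r)=r-1-\ln r$ for $0<r\le1$, and $d(r)=0$ for $r\ge1$. This function is convex and nonincreasing, and
\[
-d'(r)=(1/r-1)_+,\qquad d(r)\ge\tfrac12(1-r)_+^2,\qquad \big(\ln(1/r)\big)_+=d(r)+(1-r)_+ .
\]
For a subsidy rate $\eta>0$ and an outcome $c$, put
\[
w_i=u_i(c)+2a+\eta T_i,\qquad r_i=w_i/T_i,\qquad D=\avg_i d(r_i).
\]
\begin{enumerate}
\item Start with $c=c_0$ and $\eta=\eps$.
\item From the current $c$, run local search on $\Phi=-D$ with tolerance $\eps$.
\item If $\eta T_i\le1$ for all $i$, output $c$. Otherwise halve $\eta$ and return to Step 2.
\end{enumerate}

\paragraph{Analysis.} Note that $a\ge2k\ge2$. The functions used in Step 2 have
\[
\phi_i'(u)=\Big(\frac1{u+2a+\eta T_i}-\frac1{T_i}\Big)_+ .
\]
Since $u_i(c)\le w_i-k$ and $k/T_i\le\sqrt\eps$,
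\[
\phi_i'(u_i(c)-k)\,u_i(c)\le\Big(1-\frac{w_i-k}{T_i}\Big)_+\le\min\big\{1,\ (1-r_i)_++\sqrt\eps\big\}.
\]
By Cauchy--Schwarz, $\avg_i(1-r_i)_+\le\sqrt{2D}$. Put $e_i=\big(\frac1{w_i+1}-\frac1{T_i}\big)_+$. Whenever Step 2 ends, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:phase}
\avg_i e_i\,u_i(y)\le k^2\min\big\{1,\ \sqrt{2D}+\sqrt\eps\big\}+\eps\qquad\text{for all }y\in\conv\F .
\end{equation}

We use the first term of the minimum to bound the cost of halving $\eta$. As $ae_i\le1/2$,
\[
\frac{T_i}{w_i+1}\le1+T_ie_i\le\frac32+2e_iu_i(z).
\]
By~\eqref{eq:phase} with $y=z$, the average of the left side is at most $4k^2$. Since $w_i\ge4$, it follows that $\avg_i1/r_i\le5k^2$. Halving $\eta$ replaces $r_i$ by $r_i-\eta/2\ge r_i/2$, which raises $d(r_i)$ by at most $(\eta/2)(2/r_i)$. So it raises $D$ by at most $5k^2\eta$, and all halvings together raise $D$ by at most $10k^2\eps$.

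Initially at most $\eps n$ agents have $r_i<1$, and all have $r_i\ge\eps$. So initially $D\le\sigma^2$, where $\sigma=\sqrt{\eps\ln(1/\eps)}$. Swaps only lower $D$. Using $\sqrt\eps\le\sigma\le e^{-1/2}$, we conclude that at the end
\[
D\le11k^2\sigma^2\le 7k^2\sigma\qquad\text{and}\qquad\sqrt{2D}\le5k\sigma .
\]
At the end we also have $w_i+1\le v_i$. Hence the left side of~\eqref{eq:R1} is at most $D+\sqrt{2D}\le\xi(\eps)$. By the second term of the minimum in~\eqref{eq:phase}, the left side of~\eqref{eq:R2} is at most $k^2(5k\sigma+\sigma)+\sigma\le\xi(\eps)$. This proves Lemma~\ref{lem:repair}. \qed

\subsection{From Mixing to the Core}

Let $\C$ be closed and mixing. We first show that it is $k$-extendible for some $k$. Take the $\tau$ that corresponds to $\eps=0.1$, and suppose $\C$ contains a star with $h>\tau/0.45$ leaves. In the direct sum of $K$ such stars, mix the set $c_1$ of all centers with the set $c_2$ of all leaves, using equal weights. Each star keeps a leaf with probability at least $0.9$, so $\E|X_1|\le0.1K$. Mixing also gives $\E|X_1|\ge0.9(0.45K-\tau)$. These are incompatible for large $K$. So the stars in $\C$ have bounded size, and Lemma~\ref{lem:star} supplies $k$.

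\paragraph{Parameters.} Fix a rational $\delta\in(0,1]$. Choose a rational $s_0\in(0,1/4]$, put $\gamma=\delta s_0/8$, and then choose $\eps\in(0,s_0/2]$, in such a way that
\begin{equation}\label{eq:params}
s_0+\frac{2\xi(s_0)}{\delta}\le\frac\delta2,\qquad \xi(2\eps)-\ln(1-\eps)<\frac{\gamma\delta}2 .
\end{equation}
Let $\tau$ correspond to $\eps$ in Definition~\ref{def:mix}, and put $a=\max\{2\tau,k/\sqrt\eps\}$ and $A=2a/\eps$. These numbers depend only on $\C$ and $\delta$. We show that every instance has a $\big((1+\delta)^3-1,\,24A\big)$-core outcome.

Let $c^*$ maximize $\avg_i\ln(u_i(c)+A)$ over $\F$, and put $b_i=u_i(c^*)+A$. Say that a nonempty coalition $S$ \emph{objects} if some outcome $c'$ has $\frac{|S|}nu_i(c')\ge(1+\delta)b_i$ for all $i\in S$. Take a maximal family $S_1,\dots,S_p$ of disjoint objecting coalitions, with outcomes $c_1,\dots,c_p$, and let $B$ be their union. No coalition disjoint from $B$ objects.

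\paragraph{The set $B$ is small.} We claim that $s=|B|/n$ is at most $s_0$. Suppose otherwise. Give $c^*$ the weight $1-\gamma$ and each $c_t$ the weight $\lambda_t=\gamma|S_t|/|B|$, and let $z$ be the weighted average of these outcomes. Define
\[
G_i=\begin{cases}(1-\gamma)u_i(c^*)+\lambda_tu_i(c_t)&\text{if }i\in S_t,\\ (1-\gamma)u_i(c^*)&\text{if }i\notin B.\end{cases}
\]
Then $G_i\le u_i(z)$. Also $G_i+A\ge(1+y_i)b_i$, where $y_i=-\gamma+\mathbf 1[i\in B]\,\gamma(1+\delta)/s$. We have $\avg_iy_i=\gamma\delta$ and $\avg_iy_i^2\le4\gamma^2/s\le\gamma\delta/2$. Since $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$,
\begin{equation}\label{eq:gain}
\avg_i\ln(G_i+A)\ge\avg_i\ln b_i+\gamma\delta/2 .
\end{equation}

Mix the outcomes with these weights. The parts of a split are disjoint, so each agent gets at least $(1-\eps)G_i-2\tau$ from their union with probability at least $1-2\eps$. Hence some outcome gives this much to all but at most $2\eps n$ agents. Apply Lemma~\ref{lem:repair} to that outcome with parameters $2\eps$ and $a$, and with targets $T_i=a+(1-\eps)G_i$. Let $c$ be the result, and put $L_i=(\ln(T_i/v_i))_+$. Since $A\ge3a$ and $2a=\eps A$,
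\[
u_i(c)+A=v_i+A-3a\ge e^{-L_i}(T_i+A-3a)=e^{-L_i}(1-\eps)(G_i+A).
\]
By~\eqref{eq:R1}, \eqref{eq:params} and~\eqref{eq:gain}, we get $\avg_i\ln(u_i(c)+A)>\avg_i\ln b_i$. This contradicts the choice of $c^*$ and proves the claim.

\paragraph{Serving $B$.} Let $x$ maximize $\sum_{i\in B}\ln(u_i(x)+A)$ over $\conv\F$. Define new targets $T_i=u_i(x)+A$ for $i\in B$ and $T_i=b_i$ for $i\notin B$. First-order optimality of $x$ gives
\begin{equation}\label{eq:B}
\sum_{i\in B}\frac{u_i(c')}{T_i}\le|B|\le s_0n\qquad\text{for all }c'\in\F .
\end{equation}
Apply Lemma~\ref{lem:repair} to $c^*$ with these targets, parameters $s_0$ and $A$, and $z=(x+c^*)/2$. From now on let $c$ denote this result, and put $v_i=u_i(c)+3A$.

\paragraph{Approximate core.} Suppose $S$ blocks $c$ through $c'$ for the parameters $\big((1+\delta)^3-1,24A\big)$. Then
\begin{equation}\label{eq:block}
\frac{|S|}n\,u_i(c')\ge(1+\delta)^3v_i\qquad\text{for all }i\in S.
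\end{equation}
Let $S'=\{i\in S\setminus B: T_i\le(1+\delta)v_i\}$, and put $E_i=u_i(c')(1/v_i-1/T_i)_+$. For $i\in B$ we have $u_i(c')/v_i\le u_i(c')/T_i+E_i$. If $T_i>(1+\delta)v_i$, we have $u_i(c')/v_i\le2E_i/\delta$. So by~\eqref{eq:R2}, \eqref{eq:params} and~\eqref{eq:B},
\[
\sum_{i\in S\setminus S'}\frac{u_i(c')}{v_i}\le\Big(s_0+\frac{2\xi(s_0)}\delta\Big)n\le\frac{\delta n}2 .
\]
By~\eqref{eq:block}, each term on the left is at least $n/|S|$. Hence $|S'|\ge(1-\delta/2)|S|\ge|S|/(1+\delta)$. For $i\in S'$, inequality~\eqref{eq:block} now gives
\[
\frac{|S'|}n\,u_i(c')\ge(1+\delta)^2v_i\ge(1+\delta)b_i .
\]
So $S'$ objects and is disjoint from $B$, a contradiction. As $\delta$ can be arbitrarily small, $\C$ has a near-exact core.

\subsection{From the Core to Mixing}

Now let $\C$ be a closed class with a near-exact core.

\begin{lemma}\label{lem:harmonic}
For every $\zeta\in(0,1)$ there is $A>0$ with the following property. For every system in $\C$, all outcomes $c_1,\dots,c_p$ and all positive rational weights $\lambda_t$ with sum $1$, there is a random split such that, for every $t$ and every utility function $u$,
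\[
\E\,\rho_{t,u}\le1+\zeta,\qquad\text{where}\quad\rho_{t,u}=\min\Big\{\frac1\zeta,\ \frac{\lambda_tu(c_t)}{u(X_t)+A}\Big\}.
\]
\end{lemma}
\begin{proof}
Put $\delta=\zeta/4$, and choose $\alpha>0$ so that $(\delta,\alpha)$-core outcomes always exist in $\C$. Fix an integer $Q\ge1/(\zeta\delta^2)$ and put $A=Q\alpha$.

The distributions on splits form a compact simplex, so it suffices to satisfy finitely many pairs $(t,u)$ at a time. By the minimax theorem, it then suffices to find, for each distribution on these pairs, one split whose expected $\rho_{t,u}$ is at most $1+\zeta$. By continuity we may assume the distribution is rational. Conditioning on $t$, we see that it is enough to prove the following. \emph{For any nonempty finite lists $U_1,\dots,U_p$ of utility functions, there is a split such that, for each $t$, the average of $\rho_{t,u}$ over $u\in U_t$ is at most $1+\zeta$.}

Repeat each list so that $|U_t|$ is proportional to $\lambda_t$. For each entry $u$ of each list, create a \emph{team} of $Q$ agents. For each $t$ and each $j\in c_t$, create one copy of $j$ for every way of choosing a subset $P_u$, possibly empty, of each team $u\in U_t$. This copy is worth $u_j/|P_u|$ to each member of $P_u$, and nothing to agents outside the chosen subsets. Discard the elements that lie in no $c_t$. The result is a parallel extension of a minor, so this instance has a $(\delta,\alpha)$-core outcome $\hat c$.

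Let $X_t$ consist of those $j$ for which $\hat c$ contains a copy of $j$ created for $t$. This is a split. The total utility of a team $u\in U_t$ under $\hat c$ is at most $u(X_t)$.

Fix $t$, and let $\bar\rho$ be the average of $\rho_{t,u}$ over $U_t$. Let $P_u$ consist of the $q_u=\lfloor\rho_{t,u}/\delta\rfloor$ worst-off members of team $u\in U_t$, and let $S=\bigcup_uP_u$. Since $q_u\le\delta Q$, each $i\in P_u$ has $u_i(\hat c)\le u(X_t)/((1-\delta)Q)$. Let $c'$ consist of the copies of the elements of $c_t$ that correspond to this choice of subsets. Then, for $i\in P_u$,
\[
\frac{|S|}n\ge\frac{\lambda_t(\bar\rho-\delta)}{\delta Q}
\qquad\text{and}\qquad
u_i(c')=\frac{u(c_t)}{q_u}\ge\frac{\delta\,(u(X_t)+A)}{\lambda_t}.
\]
If $\bar\rho-\delta>\frac{1+\delta}{1-\delta}$, then $S$ is nonempty and each of its members has
\[
\frac{|S|}n\,u_i(c')\ge(\bar\rho-\delta)\big((1-\delta)u_i(\hat c)+\alpha\big)>(1+\delta)u_i(\hat c)+\alpha .
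\]
This is impossible, so $\bar\rho\le\frac{1+\delta}{1-\delta}+\delta\le1+\zeta$.
\end{proof}

The lemma bounds a harmonic mean, and so it still allows frequent shortfalls that are offset by surpluses. We now remove the shortfalls.

\paragraph{Construction.} Given $\eps\in(0,1)$, put $\eta=\eps/3$, $R=\lceil4/\eta^4\rceil$ and $\zeta=\eta^2/(7R)$. Take $A$ from Lemma~\ref{lem:harmonic} and put $\tau=2A/(\zeta\eta)$.

Fix a system in $\C$, outcomes $c_t$ and weights $\lambda_t$. The splits are the outcomes of a system $\widehat\F\in\C$ on the ground set $\{(j,t):j\in c_t\}$, where $(j,t)$ is a copy of $j$. Let $Z_1\in\widehat\F$ be the random split given by Lemma~\ref{lem:harmonic}. To define $Z_{q+1}$, draw two independent samples $Y^1,Y^2$ of $Z_q$. Apply Lemma~\ref{lem:harmonic} in $\widehat\F$ to these two outcomes with equal weights, obtaining $(X^1,X^2)$, and put $Z_{q+1}=X^1\cup X^2$. Our random split is $Z_q$ for a uniformly random $q\in\{1,\dots,R\}$.

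\paragraph{Analysis.} Fix $t$ and $u$, and put $L=\lambda_tu(c_t)$. If $L\le\tau$ there is nothing to prove, so assume $\kappa:=A/L\le\zeta\eta/2$. For $Z\in\widehat\F$ define
\[
r(Z)=\frac1L\sum_{j:(j,t)\in Z}u_j,\qquad s(Z)=\frac1{r(Z)+\eta}\in\Big(0,\frac1\eta\Big].
\]
Since $\kappa\le\eta$ and $\zeta\le\eta$, Lemma~\ref{lem:harmonic} gives $\E\,s(Z_1)\le1+\zeta$.

Now condition on $Y^1,Y^2$. For $h=1,2$ put $a_h=r(Y^h)/2$ and $\rho_h=a_h/(r(X^h)+\kappa)$. The lemma says that $\E\min\{1/\zeta,\rho_h\}\le1+\zeta$. Let $\mathcal E$ be the event that both $\rho_h$ are below $1/\zeta$. Then $\E[\mathbf 1_{\mathcal E}\rho_h]\le1+\zeta$, and Markov's inequality gives $\Pr[\mathcal E]\ge1-4\zeta$. By Cauchy--Schwarz,
\[
\frac{(a_1+a_2+\eta)^2}{r(Z_{q+1})+2\kappa+\eta}\le a_1\rho_1+a_2\rho_2+\eta,
\qquad\text{so}\qquad
\E\,\frac{\mathbf 1_{\mathcal E}}{r(Z_{q+1})+2\kappa+\eta}\le\frac{1+\zeta}{a_1+a_2+\eta}.
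\]
Removing $2\kappa$ from the denominator adds at most $2\kappa/\eta^2\le\zeta/\eta$. The complement of $\mathcal E$ contributes at most $4\zeta/\eta$ to the expectation of $s$. Therefore
\[
\E\big[s(Z_{q+1})\mid Y^1,Y^2\big]\le\frac1{a_1+a_2+\eta}+\frac{6\zeta}\eta .
\]
With $s_h=s(Y^h)$, the first term on the right is
\[
\frac{2s_1s_2}{s_1+s_2}=\frac{s_1+s_2}2-\frac{(s_1-s_2)^2}{2(s_1+s_2)}\le\frac{s_1+s_2}2-\frac\eta4(s_1-s_2)^2 .
\]
Taking expectations over the two independent samples gives
\[
\E\,s(Z_{q+1})\le\E\,s(Z_q)-\frac\eta2\Var s(Z_q)+\frac{6\zeta}\eta .
\]
We have $\zeta+6R\zeta/\eta\le\eta$. Summing over $q$ thus shows that $\E\,s(Z_q)\le1+\eta$ for all $q\le R$, and that
\[
\frac1R\sum_{q=1}^R\Var s(Z_q)\le\frac4{\eta R}\le\eta^3 .
\]
By Chebyshev's inequality, our random split has $s>1+2\eta$ with probability at most $\eta$. Otherwise it has $r\ge\frac1{1+2\eta}-\eta\ge1-\eps$. So every system in $\C$ is $(\eps,\tau)$-mixable. This completes the proof of Theorem~\ref{thm:main}. \qed

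\subsection{Mixing from Rounding}

In both applications we verify mixing by rounding fractional points. Call a family of systems \emph{roundable} if for every $\eps>0$ there is $\tau$ with the following property. For each of its systems and each $x\in\conv\F$, some random $X\in\F$ satisfies $\E X\le x$ coordinatewise and
\[
\E\big(u(x)-u(X)\big)_+\le\eps\,u(x)+\tau\qquad\text{for every utility function }u .
\]

\begin{lemma}\label{lem:round}
The parallel extensions of a roundable family form a mixing class.
\end{lemma}
\begin{proof}
Given outcomes $c_t$ of a parallel extension and weights $\lambda_t$, let $x_j$ be the total weight of the outcomes that use a copy of $j$. Round $x$ to $X$. Independently for each $j\in X$, pick one of the outcomes $c_t$ that use a copy of $j$, with probability $\lambda_t/x_j$, and put that copy into $X_t$. This gives a split.

Fix $t$ and $u$, and put $L=\lambda_tu(c_t)$. Let $u'_j$ be $\lambda_t/x_j$ times the value of the copy of $j$ in $c_t$, or $0$ if there is none. Then $u'$ is a utility function and $u'(x)=L$. Given $X$, the variable $u(X_t)$ has mean $u'(X)$ and variance at most $u'(X)$. As $\E\,u'(X)\le L$,
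\[
\E\big(L-u(X_t)\big)_+\le\eps L+\tau+\sqrt L\le2\eps L+\tau+1/\eps .
\]
By Markov's inequality, the system is $\big(\eps',(\tau+1/\eps)/\eps'\big)$-mixable with $\eps'=\sqrt{2\eps}$.
\end{proof}

\section{Conflict Graph Constraints}\label{sec:graphs}

We prove Theorem~\ref{thm:graphs}. Let $\Delta$ bound the degrees in $\G$. The generated class consists of the parallel extensions of the systems given by disjoint unions of induced subgraphs. By Theorem~\ref{thm:main}, we must show that this class is mixing exactly when the vectors exist.

\paragraph{From mixing to vectors.} Put $\theta=\eps/10$, and suppose all systems in the class are $(\theta,\tau)$-mixable. Let $H$ be a bipartite induced subgraph. Isolated vertices can be given new orthogonal directions, so assume there are none. In $K\ge2\tau/\theta^2$ disjoint copies of $H$, mix the set of all left vertices with the set of all right vertices, using equal weights. Let $X$ be the resulting independent set in a uniformly random copy.

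Apply Definition~\ref{def:mix} to the indicator of the $K$ copies of a vertex $v$. It gives
\[
\Pr[v\in X]\ge(1-\theta)\Big(\frac{1-\theta}2-\frac\tau K\Big)\ge\frac12-\theta .
\]
Since $v$ has a neighbor, also $\Pr[v\in X]\le\frac12+\theta$. Define the random sign $f_v=2\cdot\mathbf 1[v\in X]-1$ for left vertices, and its negative for right vertices. These are unit vectors in $L^2$. The signs on an edge agree when exactly one endpoint lies in $X$, which has probability at least $1-2\theta$. Their inner product is therefore at least $1-4\theta$, and (i) holds.

Let $S$ be a set of at least $\tau/\theta$ vertices on one side, and put $Y=|X\cap S|/|S|$. By mixing, $Y\ge\frac12-\frac{3\theta}2$ with probability at least $1-\theta$, so $\E(\frac12-Y)_+\le2\theta$. Together with $\E Y\le\frac12+\theta$, this gives $\E|Y-\frac12|\le5\theta$. The average of $f_w$ over $S$ is $\pm(2Y-1)$. Hence for every $v$, the average of $\langle f_v,f_w\rangle$ over $w\in S$ is at most $10\theta=\eps$. So (ii) holds with $b=2\tau/\theta$.

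\paragraph{From vectors to a merge.} The vector condition passes to induced subgraphs, and to disjoint unions by using orthogonal spaces. By Lemma~\ref{lem:round}, it suffices to show that these graphs are roundable.

We first merge two independent sets $I,J$. Their symmetric difference induces a bipartite graph $H$. Take vectors for $H$ with parameters $\theta$ and $b$. As in~\cite{GW}, let $\sigma_v$ be the sign of the inner product of $f_v$ with a standard Gaussian vector. Put
\[
M_0=(I\cap J)\cup\{v\in I\setminus J:\sigma_v=1\}\cup\{v\in J\setminus I:\sigma_v=-1\}.
\]
Delete from $M_0$ the endpoints of all edges of $H$ whose signs differ. The remaining set $M$ is independent.

Let $\mu=(u(I)+u(J))/2$, so that $\E\,u(M)\le\E\,u(M_0)=\mu$. The signs on an edge differ with probability at most $\arccos(1-\theta)/\pi\le\sqrt\theta$. So the deletions cost at most $2\Delta\sqrt\theta\,\mu$ in expectation. Next, $\E[\sigma_v\sigma_w]=\frac2\pi\arcsin\langle f_v,f_w\rangle\le\langle f_v,f_w\rangle_+$, and therefore
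\[
\E\Big|\sum_{v\in I\setminus J}u_v\sigma_v\Big|\le\sqrt{\theta\,u(I)^2+b\,u(I)}\le2\sqrt\theta\,u(I)+b/\sqrt\theta .
\]
The same bound holds with $I$ and $J$ exchanged. Since $u(M_0)-\mu$ is half the difference of the two sums,
\begin{equation}\label{eq:merge}
\E\big(\mu-u(M)\big)_+\le\theta'\mu+b',\qquad\text{where }\theta'=2(\Delta+1)\sqrt\theta\text{ and }b'=b/\sqrt\theta .
\end{equation}

\paragraph{From a merge to rounding.} Fix $\eta\in(0,1)$. Choose $h$ with $2^h\ge\eta^{-3}$, and then $\theta$ with $h\theta'\le\eta$. Given $x\in\conv\F$, call $v$ \emph{heavy} if $x_v\ge\eta$ and \emph{light} otherwise.
\begin{enumerate}
\item Draw $2^h$ outcomes independently from a distribution with mean $x$. Merge them along a complete binary tree to obtain one outcome $M$.
\item Independently, put each light vertex $v$ into a set $P$ with probability $x_v$.
\item Take $P$ together with the heavy vertices of $M$, and delete every vertex that has a neighbor in $P$. Output the remaining set $X$.
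\end{enumerate}
The set $X$ is independent, and $\E X\le x$.

Suppose $u$ is supported on heavy vertices, and let $\bar x$ be the average of the $2^h$ samples. Then $\E|u(\bar x)-u(x)|\le\sum_vu_v\sqrt{x_v/2^h}\le\eta\,u(x)$. Consider the average value of the outcomes on each level of the tree. Its expectation is at most $u(x)$, so by~\eqref{eq:merge} the positive part of its drop to the next level has expectation at most $\theta'u(x)+b'$. Hence $\E(u(x)-u(M))_+\le2\eta\,u(x)+hb'$.

If $u$ is supported on light vertices, then $\E|u(P)-u(x)|\le\sqrt{u(x)}\le\eta\,u(x)+1/\eta$. Step 3 deletes a chosen vertex with conditional probability at most $\Delta\eta$. Splitting a general $u$ into its heavy and light parts, we obtain
\[
\E\big(u(x)-u(X)\big)_+\le(\Delta+2)\eta\,u(x)+hb'+1/\eta .
\]
Since $\eta$ was arbitrary, the family is roundable. This proves Theorem~\ref{thm:graphs}. \qed

\begin{example}\label{eg:girth}
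In a family of regular bipartite expanders, the spectral gap and (i) force the average of $\|f_v-f_w\|^2$ over all pairs to be $O(\eps)$. This contradicts (ii) in large graphs. The generated class thus has a constant-factor core but no near-exact core.

In contrast, Arzhantseva, Guentner and \v{S}pakula~\cite[Theorem 1.4 and Lemma 4.4]{AGS} construct $4$-regular Cayley graphs with girth tending to infinity that embed coarsely in Hilbert space. That is, there are maps $\psi$ under which all edges have length at most some constant $C$, while $\|\psi(v)-\psi(w)\|$ tends to infinity with the graph distance, uniformly over the family. The kernel $\exp(-\eps\|\psi(v)-\psi(w)\|^2/C^2)$ is positive semidefinite, and its unit vectors satisfy (i) and (ii). So these graphs generate a class with a near-exact core.

Short exchanges cannot explain this. The graphs are bipartite, since all relations in the groups have even length. Give left vertices value $1/3$ and right vertices value $1$. If $S$ is a nonempty set of right vertices smaller than half the girth, then its edges form a forest, so $S$ has more than $3|S|$ neighbors. No exchange that inserts such a set improves on the left side, although the left side has only a third of the optimal value.
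\end{example}

\section{Existence without Efficiency}\label{sec:hard}

We prove Theorem~\ref{thm:hard}. The systems are knapsacks with a bulk discount on a hidden set. The discount begins too late to be found by queries, and it grows so slowly that every large minor is close to an ordinary knapsack.

\paragraph{Construction.} Let $r\ge2k^2$ be a fourth power. Let $|W|=r^3$, and let $H\subseteq W$ have $kr$ elements. Put
\[
\omega(s)=\max\Big\{\frac1k,\ \min\Big\{1,\ 3-\frac{4\ln s}{\ln r}\Big\}\Big\},
\qquad
\cost(S)=|S\setminus H|+\sum_{s=1}^{|S\cap H|}\omega(s).
\]
Thus $\omega(s)=1$ for $s\le\sqrt r$ and $\omega(s)=1/k$ for $s\ge r^{3/4}$. A set is feasible if its cost is at most $r$. Let $\C$ be the closed class generated by these systems, over all $r$ and $H$.

Adding an element costs at most $1$ and removing one saves at least $1/k$, so the systems are $k$-extendible. The three closure operations preserve this property.

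\paragraph{Existence.} By Theorem~\ref{thm:main} and Lemma~\ref{lem:round}, it suffices to show that direct sums of minors are roundable. Fix $\eps\in(0,1/2)$. We find $\tau$ such that, in every minor, each $x\in\conv\F$ has a random outcome $X$ with
\begin{equation}\label{eq:var}
(1-2\eps)x\le\E X\le x,\qquad\Var u(X)\le4\eps\,u(x)^2+\tau\,u(x)\quad\text{for all }u.
\end{equation}
Rounding the summands independently preserves~\eqref{eq:var} in direct sums. Moreover,~\eqref{eq:var} implies $\E(u(x)-u(X))_+\le5\sqrt\eps\,u(x)+\tau/\sqrt\eps$, which is what we need.

Consider a minor that commits to $C$, and put $b=|C\cap H|$ and $\rho=r-\cost(C)$. A set $S$ is feasible in it if and only if
\begin{equation}\label{eq:minor}
|S\setminus H|+\sum_{s=1}^{|S\cap H|}\omega(b+s)\le\rho .
\end{equation}
Such a set has at most $q=\lfloor k\rho\rfloor$ elements. Let $\rho_0$ be a large constant depending on $k$ and $\eps$, and put $\tau=k\rho_0$. If $\rho\le\rho_0$, any random outcome with mean $x$ satisfies~\eqref{eq:var}.

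Suppose $\rho>\rho_0$. Define the additive weight $\|S\|=|S\setminus H|+\omega(b+q)|S\cap H|$. Since $\omega$ is nonincreasing, every feasible set has weight at most $\rho$, and so $\|x\|\le\rho$. Conversely, if $\|S\|\le\rho$, then $|S\cap H|\le q$, and the left side of~\eqref{eq:minor} exceeds $\|S\|$ by at most
\[
\sum_{s=1}^q\big(\omega(b+s)-\omega(b+q)\big)\le\frac4{\ln r}\sum_{s=1}^q\ln\frac qs\le\frac{4q}{\ln r}\le\frac{4k\rho}{\ln\rho_0}\le\frac{\eps\rho}2 .
\]
Hence every set of weight at most $(1-\eps/2)\rho$ is feasible.

Form $X'$ by including each $j$ independently with probability $(1-\eps)x_j$. Let $X=X'$ if $X'$ is feasible, and $X=\emptyset$ otherwise. Given $j\in X'$, the weight of $X'$ has mean at most $(1-\eps)\rho+1$ and variance at most $\rho$. For large $\rho_0$, Chebyshev's inequality shows that $X'$ is then feasible with probability at least $1-\eps$. This gives the first part of~\eqref{eq:var}. The second part follows from the first and $\E[u(X)^2]\le\E[u(X')^2]\le u(x)^2+u(x)$.

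\paragraph{Lower Bound.} Let one agent value every element at $1$. Any $k(r-r^{3/4})$ elements of $H$ form a feasible set. As $1+\delta<k$, for large $r$ every $(\delta,\alpha)$-core outcome has more than $r$ elements.

Call a set \emph{revealing} if it is feasible and has more than $r$ elements. A revealing set has at most $kr$ elements, and more than $\sqrt r$ of them lie in $H$. If $H$ is uniformly random, a fixed set is therefore revealing with probability at most
\[
\binom{kr}{\sqrt r}\Big(\frac{kr}{r^3}\Big)^{\sqrt r}\le\Big(\frac{k^2}r\Big)^{\sqrt r}\le2^{-\sqrt r}.
\]
Take an algorithm that makes at most $Q$ queries, and fix its random bits. Run it for up to $Q$ queries against the oracle that accepts exactly the sets of size at most $r$. Its queries and its output form at most $Q+1$ sets that do not depend on $H$. If none of them is revealing, then the run on the true system is identical, and it fails. So the success probability is at most $(Q+1)2^{-\sqrt r}$. Since $\sqrt r=m^{1/6}$, Theorem~\ref{thm:hard} follows. \qed

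\section{Conclusion}

For closed classes of constraints, the existence of an approximate core is decided by properties that involve one utility function at a time. A constant factor is available exactly when greedy achieves one, and in that case the outcome can be computed efficiently. Factors close to one are available exactly when outcomes can be mixed, which may be possible even when neither local search nor any efficient query algorithm approaches the single-agent optimum.

Theorem~\ref{thm:main} does not cover packing constraints with large capacities, because committing to projects uses up capacity and leaves that class. Appendix~\ref{app} shows that closure under minors cannot simply be dropped. We have not optimized the additive errors or the factor $k^2+1$, and we do not have a formula for the best factor of a class that is extendible but not mixing. It would also be interesting to know whether the separation in Theorem~\ref{thm:hard} occurs, under standard complexity assumptions, for explicitly given conflict graphs.

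\appendix
\section{An Impossibility Example}\label{app}

\begin{example}
We give a mixing class that is closed under direct sums and parallel extensions but has no constant-factor core. For each $q\ge2$, take $q$ blocks of $q^2$ elements, and call a set feasible if it misses some block entirely. Consider the parallel extensions of direct sums of these systems.

Let $q$ agents each value the elements of a different block at $1$. Every outcome gives some agent nothing, while her scaled utility from deviating alone is $q^2/q=q$. So no constants $\delta,\alpha$ work for the class.

The direct sums are nevertheless roundable. Fix $x$ and $\eps\in(0,1)$, and treat the summands independently. In those with $q\le1/\eps$, draw an outcome with mean $x$. In the others, include each $j$ independently with probability $x_j$. The value of the resulting set has mean $u(x)$ and variance at most $\eps^{-3}u(x)$. Now erase a uniformly random block in each summand with $q>1/\eps$. This makes the set feasible, at an expected loss of at most $\eps\,u(x)$. The expected shortfall is thus at most $2\eps\,u(x)+\eps^{-4}$, and the class is mixing by Lemma~\ref{lem:round}.
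\end{example}

\end{document}
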